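# Tight Error Propagation for Smoothing Advantage Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing advantage learning (SAL) combines a gap-increasing term of weight $\alpha$ with a smoothed Bellman update of step $\omega$. Its known performance bound allows errors of size $\epsilon$ to cost $2\gamma H^2\epsilon$, where $H=1/(1-\gamma)$. This is no better than plain value iteration. In this paper, we determine the true worst-case cost up to a constant factor. For all $0\le\alpha<\omega\le1$, the asymptotic loss of the greedy policy is at most
$$2\gamma H\epsilon\Big(1+\frac{\gamma H}{\kappa+\nu}\Big),$$
where $\kappa=\omega/(\omega-\alpha)$ is the factor by which SAL enlarges the action gap, and $\nu\ge0$ solves $\nu(\nu+\omega)=(1-\omega)H$. The bound is tight within a factor of 3, and it is exact for advantage learning ($\omega=1$). In particular, smoothing alone lowers the error amplification from $\Theta(H^2)$ to $\Theta(H^{3/2})$. We further prove that SAL with one sampled transition per state-action pair and iteration is minimax optimal, up to logarithms, for every target accuracy in $(0,1]$. The previous range for the last policy of a gap-increasing method was $(0,1/H]$.

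## 1 Introduction

Value-based reinforcement learning can only apply the Bellman operator approximately, and the resulting errors are amplified in the greedy policy. For approximate value iteration (VI), the amplification factor is $2\gamma H^2$, and this cannot be improved (Scherrer and Lesner 2012).

Advantage learning (AL) (Baird 1999; Bellemare et al. 2016) addresses this problem by widening the gap between the best action and the others. Related methods include dynamic policy programming (Azar, Gómez, and Kappen 2012), conservative VI (Kozuno, Uchibe, and Doya 2019) and mirror descent VI (Vieillard et al. 2020). Gan, Zhang, and Tan (2022) added value smoothing to AL and proved an error propagation theorem for the resulting method, SAL.

However, that theorem does not show what smoothing achieves. Under bounded errors, its limit is $2\gamma H^2\epsilon$ for all $0\le\alpha<\omega\le1$, so it does not separate SAL from AL or from VI. Kozuno et al. (2022) later gave a sharper analysis, but only for the unsmoothed case.

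We close this gap by working with a Bellman residual of the averaged iterates. A coupling from fixed-point theory bounds this residual in closed form, and chains with oscillating errors give a matching lower bound. As a result, the worst case of SAL is strictly better than that of AL with the same $\alpha$. A variance-sensitive form of the same residual bound then gives the minimax sample complexity of SAL, using one table and no minibatches or variance reduction.

## 2 Background

### 2.1 Notation and Basic Definitions

Let $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ be a finite MDP with $0<\gamma<1$ and $|R|\le R_{\max}$. Put $H=1/(1-\gamma)$ and $V_{\max}=HR_{\max}$. We write $\|\cdot\|$ for the maximum norm and $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. Inequalities, squares and absolute values of functions are pointwise, and $0^0=1$.

For a deterministic policy $\pi$, let $f_\pi(s)=f(s,\pi(s))$ and let $P_\pi$ be its transition matrix. The matrix $N_\pi=(I-\gamma P_\pi)^{-1}$ is nonnegative with row sums $H$. The value functions are $V^\pi=N_\pi R_\pi$ and $Q^\pi=R+\gamma PV^\pi$, and the optimal ones are $V^*$ and $Q^*$. Hence $\|Q^*-Q^\pi\|\le\gamma\|V^*-V^\pi\|$.

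### 2.2 The Smoothing Advantage Learning operator

Approximate SAL starts from $Q_0=0$ and iterates
$$Q_{k+1}=(1-\omega)Q_k+\omega(R+\gamma PV_k+\epsilon_k)+\alpha(Q_k-V_k).\tag{1}$$
Here $V_k=\max_aQ_k(\cdot,a)$, $\epsilon_k$ is the error at step $k$, and $0\le\alpha<\omega<2/(1+\gamma)$. Let $\pi_k$ be any deterministic policy that is greedy for $Q_k$. The case $\omega=1$ is AL, and $(\omega,\alpha)=(1,0)$ is VI. We use the constants
$$\beta=\omega-\alpha,\qquad\lambda=1-\beta,\qquad\kappa=\omega/\beta,\qquad\xi=|1-\omega|+\omega\gamma,$$
and the sequences
$$c_k=1-\lambda^k,\qquad A_k=\frac{c_k}{\beta},\qquad S_k=\sum_{l=0}^{k-1}\xi^{k-1-l}\lambda^l,\qquad e_k=\beta\sum_{l=0}^{k-1}\lambda^{k-1-l}\epsilon_l .$$

### 2.3 Known Bounds for SAL and its Relatives

Gan, Zhang, and Tan (2022) show that exact SAL multiplies every action gap by $\kappa$. For $\omega\le1$, their error propagation theorem (Theorem 3.3 there) reads
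$$\|Q^*-Q^{\pi_k}\|\le2\gamma HV_{\max}\frac{S_{k+1}}{A_{k+1}}+\frac{2\gamma\omega H}{c_{k+1}}\sum_{i=0}^{k-1}\xi^i\|e_{k-i}\|.\tag{2}$$
Since $1-\xi=\omega/H$, inserting $\|\epsilon_l\|\le\epsilon$ gives the limit $2\gamma H^2\epsilon$. Smoothing without the advantage term was studied by Smirnova and Dohmatob (2020).

For $\omega=1$, Vieillard et al. (2020) obtain a linear dependence on $H$ in the limit $\alpha=1$. The last-policy lemma of Kozuno et al. (2022) implies the asymptotic bound $2\gamma H\epsilon(1+2\gamma(1-\alpha)H)$, which is the closest result we know. Thus for AL the order of our upper bound is known, and our contribution is its exact value.

With a generative model, finding a $\Delta$-optimal policy requires $\Omega(|\mathcal S||\mathcal A|H^3/\Delta^2)$ samples (Azar, Munos, and Kappen 2013; Sidford et al. 2018). Kozuno et al. (2022) match this up to logarithms with an algorithm equivalent to minibatch AL. They need $\Delta\le1/H$ for the last policy and $\Delta\le1/\sqrt H$ for a non-stationary policy, and they ask whether so narrow a range is inherent to such algorithms. Multi-epoch variance-reduced methods cover $\Delta\le\sqrt H$ (Jin et al. 2024) and, with $O(\log H)$ tables, all $\Delta<H$ (Chen, Lu, and Zhang 2026).

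## 3 Methods

We first reduce the loss of SAL to a residual and bound that residual. We then treat worst-case errors and sampling errors in turn.

### 3.1 The Residual of SAL

Define
$$w_k=\beta\sum_{l=0}^{k-1}\lambda^{k-1-l}V_l,\qquad g_k=c_kR+e_k,\qquad q_k=g_k+\gamma Pw_k,$$
and put $m_k=\max_aq_k(\cdot,a)$. The residual is $\rho_k=m_k-w_k$. These functions and $e_k$ vanish at $k=0$, and we set them to zero for $k<0$.

**Lemma 3.1.** *For $k\ge0$, the policy $\pi_k$ is greedy for $q_k$, and*
$$w_{k+1}=(1-\omega)w_k+\omega m_k,\qquad V_k=w_k+\kappa\rho_k.\tag{3}$$
*Moreover, with $\Gamma_k=\gamma H\|\rho_k\|+\max_\pi\|N_\pi|e_k|_\pi\|$,*
$$m_k-\Gamma_k\le c_kV^{\pi_k}\le c_kV^*\le m_k+\Gamma_k.\tag{4}$$

Appendix A.1 contains the proof. The averaging is standard in the analyses cited above, and Vieillard et al. (2020) and Kozuno et al. (2022) also pass through a residual.

For $\omega\le1$, let $\nu\ge0$ solve $\nu(\nu+\omega)=(1-\omega)H$, and put
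$$\theta=\frac{\nu}{\nu+\omega},\qquad\mu(z)=\frac H\omega(1-\theta)^2\theta^{z-1}\quad(z=1,2,\dots).$$
Summing geometric series gives
$$\sum_z\mu(z)=\frac H{\omega+\nu},\qquad\sum_z\mu(z)(1-\lambda^z)=\frac H\omega\cdot\frac{(1-\theta)\beta}{1-\lambda\theta}=\frac H{\kappa+\nu}.\tag{5}$$

**Lemma 3.2 (Residual bound).** *Let $\omega\le1$ and $k\ge0$. Take a function $u\ge0$ on $\mathcal S$ with $u\ge\gamma Pu$, numbers $h_l\ge0$ with $h_l=0$ for $l<0$, and a bounded sequence $b(z)\ge0$. Suppose that for all integers $j<i\le k$,*
$$|g_i-g_j|\le(i-j)(u-\gamma Pu)+\sum_{l=j}^{i-1}h_l+b(i-j).$$
*Then*
$$\|\rho_k\|\le\frac{\|u\|}\omega+\sum_{l=0}^{k-1}\xi^{k-1-l}h_l+\sum_z\mu(z)b(z).$$

Appendix A.2 contains the proof. It uses the "fox and hare" coupling for Krasnosel'skii–Mann iterations. This coupling is due to Cominetti, Soto, and Vaisman (2014), building on Baillon and Bruck (1996), and was extended to inexact iterations by Bravo, Cominetti, and Pavez-Signé (2017). We add two things: its discounted occupation measure $\mu$ in closed form, and the potential $u$, which lets the bound use state-dependent variances.

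### 3.2 Performance Bound for Approximate SAL

**Theorem 3.1 (Error propagation).** *Let $0\le\alpha<\omega\le1$ and $k\ge1$. For arbitrary errors, put $\bar e_k=\max_{i\le k}\|e_i\|$ and $D_k(z)=\max_{i\le k}\|e_i-e_{i-z}\|$. Then*
$$\|Q^*-Q^{\pi_k}\|\le2\gamma^2V_{\max}\frac{S_k}{A_k}+\frac{\gamma H}{c_k}\Big(2\bar e_k+\gamma\sum_z\mu(z)D_k(z)\Big).$$
*In particular, if $\|\epsilon_l\|\le\epsilon$ for all $l$, then*
$$\|Q^*-Q^{\pi_k}\|\le2\gamma^2V_{\max}\frac{S_k}{A_k}+2\gamma H\epsilon\Big(1+\frac{\gamma H}{(1-\lambda^k)(\kappa+\nu)}\Big).$$

Appendix A.3 contains the proof.

Like Eq. (2), the first bound depends only on averaged errors, so it benefits from cancellation. Unlike Eq. (2), it charges only $O(H)$ for their size. Any further amplification comes from their variation in time.

**Remark 3.1.** The convergence term also improves. We have $S_{k+1}=\xi S_k+\lambda^k$, $A_{k+1}=A_k+\lambda^k$, $S_k\le A_k$ and $\gamma\le\xi<1$. Hence $\gamma S_k/A_k\le S_{k+1}/A_{k+1}$, and our first term is at most $1/H$ times that of Eq. (2).

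Next, we show that the error term is tight.

**Definition 3.1 (Error amplification).** Let $L(\omega,\alpha)$ be the supremum of $\limsup_k\|Q^*-Q^{\pi_k}\|$ over all finite MDPs with discount $\gamma$ and all runs of Eq. (1) with $\|\epsilon_k\|\le1$.

Scaling rewards and errors together shows that the worst asymptotic loss at error level $\epsilon$ is $L(\omega,\alpha)\epsilon$.

**Theorem 3.2 (Tightness).** *For all $0<\gamma<1$ and $0\le\alpha<\omega\le1$,*
$$2\gamma H\Big(1+\frac{\gamma H}{3(\kappa+\nu)}\Big)\le L(\omega,\alpha)\le2\gamma H\Big(1+\frac{\gamma H}{\kappa+\nu}\Big).$$
*For $\omega=1$ the upper bound is an equality:*
$$L(1,\alpha)=\frac{2\gamma(1-\alpha\gamma)}{(1-\gamma)^2}.$$

Appendix A.4 contains the proof. When $\omega<1$ we have $\kappa\ge1/(1-\alpha)$ and $\nu>0$, which gives the following.

**Corollary 3.1.** *If $0\le\alpha<\omega<1$, then $L(\omega,\alpha)<L(1,\alpha)$.*

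This compares the actual worst cases of SAL and AL. Gan, Zhang, and Tan (2022) compared two upper bounds that have the same limit.

**Remark 3.2.** Let $\gamma\to1$. For $\alpha=0$ and fixed $\omega<1$, we get $L=\Theta(H^{3/2})$. Since $\nu\le\sqrt H$, no amount of smoothing alone does better. The order $L=O(H)$ holds if and only if the action gap is enlarged by a factor $\kappa=\Omega(H)$. For example, $\alpha=\gamma\omega$ gives $L\le4\gamma H$, and it also gives $\lambda=\xi$, so the geometric rate of the smoothed update is kept.

A similar statement holds in the remaining range $\omega>1$.

**Proposition 3.1.** *Let $\gamma\ge1/2$, $1<\omega<2/(1+\gamma)$ and $0\le\alpha<\omega$. With $\Lambda=\beta/(1-\xi)$,*
$$\gamma H(1+\gamma\Lambda)\le L(\omega,\alpha)\le6\gamma H(1+\gamma\Lambda).$$

Appendix A.5 contains the proof.

### 3.3 Sample Complexity of SAL

Now suppose that $R\in[0,1]$ is known. At each iteration, draw one fresh state $s'\sim P(\cdot|s,a)$ for every pair $(s,a)$, and use the target $R(s,a)+\gamma V_k(s')$. This is Eq. (1) with
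$$\epsilon_k(s,a)=\gamma V_k(s')-\gamma PV_k(s,a).$$
Let $B=\max\{1,\max_sV^*(s)-\min_sV^*(s)\}$, so that $B\le H$.

**Theorem 3.3 (Sample complexity).** *Let $\delta\in(0,1)$ and $n\ge H^3$. Set*
$$\omega=\frac1{2^{13}H^{3/2}\iota},\qquad\alpha=\omega-\frac1{2^{14}n\iota},\qquad K=\lceil2^{16}n\iota\log(32H)\rceil,$$
*where $\iota$ is any number with $\iota\ge\log(4|\mathcal S||\mathcal A|K^3/\delta)$. Then, with probability at least $1-\delta$,*
$$\|V^*-V^{\pi_K}\|\le H\sqrt{B/n}.$$

Appendix A.6 contains the proof. One can take $\iota=O(\log(2|\mathcal S||\mathcal A|n/\delta))$. The choice $n=H^3/\Delta^2$ gives the following.

**Corollary 3.2.** *For every $\Delta\in(0,1]$, the last greedy policy of SAL is $\Delta$-optimal with probability at least $1-\delta$ after*
$$O\Big(\frac{|\mathcal S||\mathcal A|H^3}{\Delta^2}\log(2H)\log\frac{2|\mathcal S||\mathcal A|H}{\Delta\delta}\Big)$$
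*samples.*

**Remark 3.3.** Compared with Kozuno et al. (2022), the accuracy range for the last policy is $H$ times wider. Equivalently, the minimax rate starts at $\tilde O(H^3)$ samples per pair instead of $\tilde O(H^5)$. SAL also adapts to $B$ without knowing it. This dependence on the span is familiar from model-based methods (Zurek and Chen 2024). We do not reach the range $\Delta>1$ covered by the variance-reduced methods of Section 2.3.

## 4 Numerical Comparison

We report no training experiments. Table 1 evaluates the bounds at $\gamma=0.99$. The last three rows use parameter values from Gan, Zhang, and Tan (2022).

| Method | $(\omega,\alpha)$ | Limit of Eq. (2) | $L(\omega,\alpha)$ by Theorem 3.2 |
|---|---|---|---|
| VI | $(1,0)$ | 19800 | 19800 |
| Smoothed VI | $(0.5,0)$ | 19800 | between 1032 and 2703 |
| AL | $(1,0.9)$ | 19800 | 2158.2 |
| SAL | $(0.3,0.2)$ | 19800 | between 780 and 1946 |
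| SAL | $(0.95,0.9)$ | 19800 | between 511 and 1140 |

*Table 1: Worst-case asymptotic loss per unit of error.*

SAL with $(0.3,0.2)$ enlarges the action gap by a factor of 3, against 10 for AL. Its worst case is nevertheless smaller, because smoothing contributes $\nu\approx8.2$.

## 5 Conclusion

We determined the worst-case error amplification of SAL within a factor of 3 for $\omega<1$, and exactly for AL. Gap increasing and smoothing act through the single quantity $\kappa+\nu$. The same residual bound shows that SAL with single samples is minimax optimal, up to logarithms, for accuracies up to 1. The exact constant for $\omega<1$ and the sample complexity of SAL for $\Delta>1$ are left open.

## Appendix

Throughout, $p=1-\omega$. We often use the identity $1+\gamma H=H$.

### A.1 Proof of Lemma 3.1

Eq. (1) says that $Q_{k+1}=\lambda Q_k+\omega(R+\gamma PV_k+\epsilon_k)-\alpha V_k$. Unrolling it gives
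$$\beta Q_k=\omega q_k-\alpha w_k .$$
Since $w_k$ does not depend on the action, $Q_k$ and $q_k$ have the same greedy actions. Maximizing gives $\beta V_k=\omega m_k-\alpha w_k$. Together with $w_{k+1}=\lambda w_k+\beta V_k$, this proves Eq. (3).

For any deterministic $\pi$,
$$c_kV^\pi-m_k=N_\pi\big(c_kR_\pi+\gamma P_\pi m_k-m_k\big)=N_\pi\big((q_k)_\pi-m_k+\gamma P_\pi\rho_k-(e_k)_\pi\big).$$
The term $(q_k)_\pi-m_k$ is nonpositive, and it vanishes for $\pi=\pi_k$. Applying the identity to $\pi_k$ and to an optimal policy gives the outer inequalities of Eq. (4). The middle one holds because $|\lambda|<1$ implies $c_k\ge0$. ∎

### A.2 Proof of Lemma 3.2

**First, we construct the coupling.** Let $\Omega_0,\Omega_1,\dots$ be independent random subsets of $\mathbb Z$, each containing every integer independently with probability $\omega$. Let $\phi_t(i)$ be the largest element of $\Omega_t$ that is smaller than $i$.

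The map $\phi_t$ is nondecreasing, and $\Pr(i-\phi_t(i)=z)=\omega p^{z-1}$ for $z\ge1$. The recursion for $w$ in Eq. (3) holds at all integers, so $w_i=\mathbb E\,m_{\phi_t(i)}$. Define
$$(I_0,J_0)=(k,\phi_0(k)),\qquad(I_t,J_t)=(\phi_t(I_{t-1}),\phi_t(J_{t-1})),\qquad Z_t=I_t-J_t\ge0.$$

For $j\le i\le k$, let $d(i,j)$ be the least $d\ge0$ such that $|m_i-m_j|\le(i-j)u+d$. These numbers are bounded, because $m_i=0$ for $i\le0$. Since $\mathbb E[\phi_t(i)-\phi_t(j)]=i-j$, we have
$$|w_i-w_j|\le(i-j)u+\mathbb E\,d(\phi_t(i),\phi_t(j)).$$
Insert this and the hypothesis into $|m_i-m_j|\le\max_a(|g_i-g_j|+\gamma P|w_i-w_j|)$. The terms in $Pu$ cancel. With $b(0)=0$, we obtain
$$d(i,j)\le\sum_{l=j}^{i-1}h_l+b(i-j)+\gamma\,\mathbb E\,d(\phi_t(i),\phi_t(j)).$$
Also $\rho_k=\mathbb E[m_{I_0}-m_{J_0}]$ and $\mathbb EZ_0=1/\omega$. Iterating the last inequality therefore gives
$$\|\rho_k\|\le\frac{\|u\|}\omega+\sum_{l=0}^{k-1}h_l\sum_{t\ge0}\gamma^t\Pr(J_t\le l<I_t)+\sum_{z\ge1}b(z)\sum_{t\ge0}\gamma^t\Pr(Z_t=z).\tag{6}$$

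**Second, we compute the coefficient of $h_l$.** The variable $k-I_t$ is a sum of $t$ independent geometric variables, and $J_t$ has the law of $I_{t+1}$. Let $X$ be binomial with parameters $k-1-l$ and $\omega$. Then $\Pr(I_t>l)=\Pr(X\ge t)$. Since $J_t\le I_t$,
$$\Pr(J_t\le l<I_t)=\Pr(I_t>l)-\Pr(J_t>l)=\Pr(X=t).$$
The coefficient is thus $\mathbb E\gamma^X=\xi^{k-1-l}$.

**Last, we show that the coefficient of $b(z)$ is $\mu(z)$.** If $\omega=1$, then $Z_t\equiv1$ and $\theta=0$, so this is clear.

Let $\omega<1$. The process $Z_t$ is a Markov chain absorbed at 0. Conditioning on $y=I_{t+1}-J_t$, its transition probabilities between positive integers are
$$\Pi(z,z')=\sum_{y=0}^{\min(z,z')-1}\omega p^{z-1-y}\cdot\omega p^{z'-1-y}.$$
Because $\Pi$ is substochastic, the coefficients form the unique summable solution $x$ of
$$x(z')=\omega p^{z'-1}+\gamma\sum_zx(z)\Pi(z,z').$$

Write $\mu(z)=C\theta^{z-1}$. The definition of $\nu$ gives $p(1-\theta)^2=\omega^2\theta/H$. Consequently,
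$$Cp=\omega\theta,\qquad(\theta-p)(1-p\theta)=\omega^2\theta-p(1-\theta)^2=\gamma\omega^2\theta>0.$$
Summing over $z>y$ first, we find
$$\gamma\sum_z\mu(z)\Pi(z,z')=\frac{\gamma C\omega^2}{1-p\theta}\sum_{y=0}^{z'-1}\theta^yp^{z'-1-y}=\frac C\theta\big(\theta^{z'}-p^{z'}\big)=\mu(z')-\omega p^{z'-1}.$$
So $\mu$ is that solution, and Eq. (6) is the claimed bound. ∎

### A.3 Proof of Theorem 3.1

Since $c_{l+1}-c_l=\beta\lambda^l$, Lemma 3.2 applies with $u=0$, $h_l=\beta\lambda^lR_{\max}$ and $b=D_k$. Combining it with Eq. (4) gives
$$m_k-c_kV^{\pi_k}\le\gamma\beta V_{\max}S_k+\gamma H\sum_z\mu(z)D_k(z)+H\bar e_k.\tag{7}$$

Let $x_l=\|c_lV^*-w_l\|$, so that $x_0=0$. The Bellman equation gives $\|c_lV^*-m_l\|\le\|e_l\|+\gamma x_l$. By Eq. (3), for $0\le l<k$,
$$x_{l+1}\le\beta\lambda^lV_{\max}+px_l+\omega(\bar e_k+\gamma x_l)=\xi x_l+\beta\lambda^lV_{\max}+\omega\bar e_k .$$
Hence $x_k\le\beta V_{\max}S_k+H\bar e_k$, and so
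$$c_kV^*-m_k\le\gamma\beta V_{\max}S_k+H\bar e_k.\tag{8}$$
Adding Eqs. (7) and (8) and multiplying by $\gamma/c_k$ proves the first bound.

If $\|\epsilon_l\|\le\epsilon$, then $\bar e_k\le c_k\epsilon$. With $\epsilon_l=0$ for $l<0$, we also have
$$e_i-e_{i-z}=-(1-\lambda^z)e_{i-z}+\beta\sum_{l=i-z}^{i-1}\lambda^{i-1-l}\epsilon_l .$$
Thus $D_k(z)\le2\epsilon(1-\lambda^z)$, and Eq. (5) gives the second bound. ∎

### A.4 Proof of Theorem 3.2

The upper bound follows from Theorem 3.1, since $S_k\to0$ and $A_k\ge1$. In the construction for the lower bound, a state with one action may be given a second, identical action with identical errors.

**First, we produce a large residual on a chain.** Consider the deterministic chain $s_0\to s_1\to\dots\to s_{T+1}$ with zero rewards. The last state is absorbing and has zero error. For $t\le T$,
$$e_{k+1}(s_t)=\lambda e_k(s_t)+\beta\epsilon_k(s_t),\qquad m_k(s_t)=e_k(s_t)+\gamma w_k(s_{t+1}),$$
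$$w_{k+1}(s_t)=pw_k(s_t)+\omega m_k(s_t).$$
This is a triangular linear system, and it is stable because $|\lambda|,|p|<1$.

Write $\tilde m_k$ and $\tilde w_k$ for its values at $s_0$. Let $\varrho$ be the supremum of $\limsup_k(\tilde w_k-\tilde m_k)$ over all $T$ and all errors bounded by 1.

Take complex numbers $\zeta\ne1$ and $a_0,\dots,a_T$ of modulus one, and set $\epsilon_k(s_t)=\mathrm{Re}(a_t\zeta^k)$. As $k\to\infty$,
$$\tilde m_k=\mathrm{Re}(G\zeta^k)+o(1),\qquad\tilde w_k=\mathrm{Re}\Big(\frac{\omega G\zeta^k}{\zeta-p}\Big)+o(1),\qquad G=\frac\beta{\zeta-\lambda}\sum_{t=0}^T\Big(\frac{\gamma\omega}{\zeta-p}\Big)^ta_t .$$
The amplitude of $\tilde w_k-\tilde m_k$ is $G(1-\zeta)/(\zeta-p)$. Choose the $a_t$ so that each of its terms is positive.

The sequence $\zeta^k$ has 1 as a limit point, and $|\zeta-p|\ge1-|p|>\gamma\omega$. Letting $T\to\infty$ therefore gives
$$\varrho\ge\frac{\beta|\zeta-1|}{|\zeta-\lambda|\,(|\zeta-p|-\gamma\omega)}.\tag{9}$$
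So far we have used only $0\le\alpha<\omega<2/(1+\gamma)$.

Now let $\omega\le1$ and $r=\nu/\omega$, so that $p=r(r+1)\omega^2/H$. Choose $\zeta$ with $y:=|\zeta-1|=1/(r+\frac12)$, which is possible because $y\le2$. For real $x$ we have $|\zeta-x|^2=(1-x)^2+xy^2$. It follows that
$$|\zeta-p|-\gamma\omega\le\frac\omega H+\frac{py^2}{2\omega}\le\frac{3\omega}{2H}.$$
Since $\beta\le1$, it also follows that
$$\frac{|\zeta-\lambda|}{\beta y}=\sqrt{(r+\tfrac12)^2+\beta^{-2}-\beta^{-1}}\le r+\frac1\beta=\frac{\kappa+\nu}\omega .$$
Eq. (9) now yields
$$\varrho\ge\frac{2H}{3(\kappa+\nu)}.\tag{10}$$

For $\omega=1$ we use different errors. Set $\epsilon_l(s_t)=-1$ if $l+t+1$ is a perfect square, and $\epsilon_l(s_t)=1$ otherwise. Here $\tilde m_k=\sum_{t\le T}\gamma^te_{k-t}(s_t)$ and $\tilde w_k=\tilde m_{k-1}$.

As $k\to\infty$ along the squares, $e_{k-t-1}(s_t)\to1$ and $\epsilon_{k-t-1}(s_t)=-1$. Hence
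$$\tilde w_k-\tilde m_k=\beta\sum_{t=0}^T\gamma^t(e_{k-t-1}-\epsilon_{k-t-1})(s_t)\to2\beta\sum_{t=0}^T\gamma^t,$$
and therefore
$$\varrho\ge2\beta H=2H/\kappa\qquad(\omega=1).\tag{11}$$

**Second, we convert the residual into a loss.** We claim that $L\ge\gamma H(2+\gamma\varrho)$ for $\omega\le1$. Together with Eqs. (10) and (11), this proves the theorem.

Fix a chain, its errors, and a subsequence along which $(\tilde m_k,\tilde w_k)\to(m,w)$. For $\eta>0$, put
$$r_1=m-\gamma w-1+\eta,\qquad r_2=-H-\gamma w-1+\eta.$$
Add three states $y_0,y_1,y_2$ and the following actions.

| Action | Reward | Error at every step |
|---|---|---|
| loop $s_0\to s_0$ | $r_1$ | $+1$ |
| $y_1\to s_0$ | $r_2$ | $+1$ |
| $y_1\to y_2$ | $0$ | $-1$ |
| $y_2\to y_2$ | $0$ | $-1$ |
| $y_0\to y_1$ | $0$ | $0$ |

The states $s_1,\dots,s_{T+1}$ are unaffected, so the forward action at $s_0$ still has $q_k=\tilde m_k$. Thus $m_k(s_0)\ge\tilde m_k$ for all $k$. Since $p\ge0$, Eq. (3) gives $w_k(s_0)\ge\tilde w_k$.

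Along the subsequence, we have the following.

- The loop has $q_k\ge c_k(r_1+1)+\gamma\tilde w_k\to m+\eta$, while the forward action has $q_k\to m$.
- The action $y_1\to s_0$ has $q_k\ge c_k(r_2+1)+\gamma\tilde w_k\to-H+\eta$.
- The action $y_1\to y_2$ has $q_k\to-H$, because $w_{k+1}(y_2)=\xi w_k(y_2)-\omega c_k$ implies $w_k(y_2)\to-H$.

So for infinitely many $k$, the policy $\pi_k$ moves from $y_1$ to $s_0$ and then loops. For these $k$,
$$V^{\pi_k}(y_1)=r_2+\gamma Hr_1=-H\big(2+\gamma(w-m)-\eta\big),$$
whereas $V^*(y_1)\ge0$. At $y_0$ we get $Q^*-Q^{\pi_k}\ge\gamma H(2+\gamma(w-m)-\eta)$. Letting $\eta\to0$ and taking the supremum of $w-m$ proves the claim. ∎

### A.5 Proof of Proposition 3.1

**Upper bound.** Here $\beta<4/3$, so errors bounded by 1 give $\|e_k\|\le\beta/(1-|\lambda|)\le2$. It follows that $\|e_{k+1}-e_k\|=\beta\|\epsilon_k-e_k\|\le3\beta$. By Eq. (3),
$$\rho_{k+1}=p\rho_k+m_{k+1}-m_k,\qquad\|m_{k+1}-m_k\|\le\|g_{k+1}-g_k\|+\gamma\omega\|\rho_k\|.$$
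Hence $\|\rho_{k+1}\|\le\xi\|\rho_k\|+3\beta+o(1)$, and $\limsup_k\|\rho_k\|\le3\Lambda$. Eq. (4) gives
$$L\le2\gamma H(2+3\gamma\Lambda)\le6\gamma H(1+\gamma\Lambda).$$

**Lower bound.** Take $\zeta=-1$ in Eq. (9). Its right side is then $2\Lambda/(1+\lambda)>\Lambda$. So for a long enough chain, $(\tilde m_k,\tilde w_k)\to(m,w)$ along even $k$, with $w-m>\Lambda$ and $w=-\omega m/(2-\omega)$. In particular $m<0$, and so $\gamma w-m>\gamma\Lambda$.

Add a loop at $s_0$ with reward $-(1+\gamma\Lambda)$ and error $+1$. Suppose that $\pi_k$ selects it only finitely often. Then $m_k(s_0)=\tilde m_k$ for large $k$, so $w_k(s_0)-\tilde w_k\to0$. Along even $k$, the loop then has $q_k\to\gamma w-\gamma\Lambda>m$, which is a contradiction.

Thus the loop is selected infinitely often. Each time, $Q^*-Q^{\pi_k}$ at the loop equals $\gamma H(1+\gamma\Lambda)$. ∎

### A.6 Proof of Theorem 3.3

The parameters satisfy $\beta\iota=2^{-14}/n$ and $\kappa=2n/H^{3/2}\ge2\sqrt n\ge2H$. In particular $0<\alpha<\omega<1/2$. Since $(\omega+\nu)^2\ge pH$, Eq. (5) gives $\sum_z\mu(z)\le2\sqrt H$.

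**First, we bound the iterates and the variances.** The sampled update can be written as
$$Q_{k+1}(s,a)=pV_k(s)+\omega\big(R(s,a)+\gamma V_k(s')\big)-\lambda\big(V_k(s)-Q_k(s,a)\big).$$
If $0\le V_k\le H$, the right side is at most $H$ for every action and at least 0 for a greedy action. By induction, $0\le V_k\le H$ and $|\epsilon_k|\le H$ for all $k$.

Let $\sigma^2(s,a)$ be the variance of $\gamma V^*(s')$ under $P(\cdot|s,a)$, and let $f_l=\|V_l-V^*\|$. The conditional variance $v_l$ of $\epsilon_l$ given the past satisfies
$$v_l\le2\sigma^2+2f_l^2.$$

We use the total variance argument of Azar, Munos, and Kappen (2013) in a form valid for all policies. Such a form also appears in Chen, Lu, and Zhang (2026).

Let $Y=\max_sV^*(s)-V^*$, so that $0\le Y\le B$. From $V^*\ge\gamma PV^*$ and $V^*\le H$ we get $\gamma PY\ge\max(Y-1,0)$. Hence $(\gamma PY)^2\ge Y^2-2B$. The function $U=2HB-Y^2$ then satisfies
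$$0\le U\le2HB,\qquad\sigma^2=\gamma^2PY^2-(\gamma PY)^2\le U-\gamma PU.\tag{12}$$
In particular, $N_\pi(\sigma^2)_\pi\le2HB$ for every $\pi$.

**Second, we fix a concentration event.** Let $X_l$ be martingale differences with $|X_l|\le H$, and let $0<\eta\le1/H$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process
$$\exp\Big(\eta\sum_lX_l-\eta^2\sum_l\mathrm{Var}(X_l\mid\text{past})\Big)$$
is a supermartingale. By Markov's inequality, the bound
$$\Big|\sum_lX_l\Big|\le\eta\sum_l\mathrm{Var}(X_l\mid\text{past})+\frac\iota\eta$$
fails with probability at most $2e^{-\iota}$ for any fixed range of $l$.

Take a union bound over all $(s,a)$, the at most $2K^2$ sums below, and the grid $\eta=2^{-r}/H$ with $r=0,\dots,K-1$. With probability at least $1-\delta$, for all $0\le j<i\le K$ and all $\eta\in(0,1/H]$,
$$\Big|\sum_{l=j}^{i-1}\epsilon_l\Big|\le\eta\sum_{l=j}^{i-1}v_l+\frac{2\iota}\eta,\qquad\Big|\sum_{l=0}^{i-1}\lambda^{i-1-l}\epsilon_l\Big|\le\eta\sum_{l=0}^{i-1}\lambda^{i-1-l}v_l+\frac{2\iota}\eta.\tag{13}$$
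Indeed, rounding $\eta$ down to the grid costs only the factor 2. Below the grid, $2\iota/\eta\ge KH$ and both bounds are trivial. The rest of the proof is deterministic on this event.

**Third, we run an induction.** Put $\tau=1-\beta/2$ and
$$F_k=\big(B+2^{10}H^2\tau^k\big)^{1/2}.$$
Then $F_k\ge1$ and $H\lambda^k\le H\tau^k\le F_k/32$.

For $x\in\{\lambda,\xi\}$ we have $1-x\ge\beta$, and hence $\tau-x\ge(1-x)/2$. Therefore
$$(1-x)\sum_{l=0}^{k-1}x^{k-1-l}\tau^l\le2\tau^k,\qquad(1-x)\sum_{l=0}^{k-1}x^{k-1-l}F_l^2\le2F_k^2.\tag{14}$$

We claim that for $0\le k\le K$,
$$f_k\le F_k,\qquad\Gamma_k\le\frac{HF_k}{4\sqrt n}.\tag{15}$$
Assume that $f_l\le F_l$ for all $0\le l<k$. By Eqs. (13) and (14), for $0\le i\le k$ and $\eta\in(0,1/H]$,
$$|e_i|\le2\eta\sigma^2+4\eta F_i^2+\frac{2\beta\iota}\eta.\tag{16}$$

We have $g_{l+1}-g_l=\beta(\lambda^lR+\epsilon_l-e_l)$. So for $0\le j<i\le k$, Eqs. (13) and (16) give
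$$|g_i-g_j|\le4\beta\eta(i-j)\sigma^2+\sum_{l=j}^{i-1}h_l+\frac{2\beta\iota}\eta,\qquad h_l=\beta\Big(\lambda^l+6\eta F_l^2+\frac{2\beta\iota}\eta\Big).$$
With $h_l=0$ for $l<0$, this also holds for negative indices, because $g_j=g_0=0$ there.

By Eq. (12), Lemma 3.2 applies with $u=4\beta\eta U$ and $b\equiv2\beta\iota/\eta$. Multiply its conclusion by $\kappa$, and use Eq. (14) with $\omega=H(1-\xi)$. Since $B\le F_k^2$ and $H\beta\le\omega$, we obtain
$$\begin{aligned}\kappa\|\rho_k\|&\le8\eta HB+2H\tau^k+12\eta HF_k^2+\frac{2H\beta\iota}\eta+\frac{4\omega\sqrt H\,\iota}\eta\\&\le20\eta HF_k^2+\frac{F_k}{16}+\frac6{2^{13}H\eta}.\end{aligned}$$
The choice $\eta=1/(160HF_k)$ gives $\kappa\|\rho_k\|\le5F_k/16$.

Next, apply Eq. (16) with $i=k$ and $\eta=\sqrt{\beta\iota}/(2F_k)\le1/H$. For every $\pi$,
$$N_\pi|e_k|_\pi\le8\eta HF_k^2+\frac{2H\beta\iota}\eta=\frac{HF_k}{16\sqrt n}.$$
Since $\kappa\ge2\sqrt n$, it follows that
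$$\Gamma_k\le\Big(\frac5{32}+\frac1{16}\Big)\frac{HF_k}{\sqrt n}\le\frac{HF_k}{4\sqrt n}\le\frac{F_k}4.$$

By Eq. (3), $V_k-V^*=(\kappa-1)\rho_k+(m_k-c_kV^*)-\lambda^kV^*$. Eq. (4) then gives
$$f_k\le\Big(\frac5{16}+\frac14+\frac1{32}\Big)F_k\le F_k.$$
This proves Eq. (15).

**Last, we evaluate at $k=K$.** We have $\lambda^K\le\tau^K\le e^{-\beta K/2}\le(32H)^{-2}$. Hence $F_K^2\le2B$ and $c_K\ge1-2^{-10}$. By Eqs. (4) and (15),
$$\|V^*-V^{\pi_K}\|\le\frac{2\Gamma_K}{c_K}\le\frac{H\sqrt{2B}}{2c_K\sqrt n}\le H\sqrt{B/n}.\qquad∎$$
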